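# Perfect Joint Clustering of Seeded Graphs with Blocks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer graph matching requires the vertices of two graphs to be clustered without error, with the same labels in both. Lyzinski et al. proved that this is possible for two arbitrarily dependent low-rank stochastic block model graphs whose blocks have at least $n^{2/3+\epsilon}$ vertices. We remove the restriction on block sizes and, in fixed dimension, find the sharp threshold. For at most $K$ blocks of size at least $m$, the critical squared Fisher separation is $8\max\{\log n,\,c_m\log K\}$, where $c_1=2$ and $c_m=1+1/(2m)$ for $m\ge2$. For independent graphs it is $8\log n$. Both thresholds are attained in polynomial time, under a condition on the seeds whose order cannot be improved.

## 1 Introduction

One way to match two large graphs is to divide their vertices into corresponding clusters and match the clusters separately. A few *seeds*, vertices whose partners are known, show which clusters correspond. The division must be exact, because a vertex separated from its partner cannot be matched afterwards. It should also be fine, because the saving comes from the clusters being small.

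Lyzinski et al. [1, Theorem 4.1], building on [2], proved that a seeded spectral procedure divides two stochastic block model (SBM) graphs exactly, whatever the dependence between them. Their theorem needs fewer than $n^{1/3}$ blocks, each with more than $n^{2/3}$ vertices. It also needs a separation exceeding the noise by a factor of order $n^{1/6}\log n$. Their own largest simulation, with 900 blocks of 30 vertices, suggests that much more is true.

Exact recovery in one graph now has sharp thresholds when the blocks are large [3, 4], and entrywise spectral analysis is well developed [5, 6, 7]. A recent sufficient condition for general directed block matrices [8] needs blocks of size at least of order $\sqrt{n\log n}$. Smaller communities have been recovered from their high internal density [9, 10]. For two graphs, sharp results [11, 12, 13], including seeded ones [14], concern two large communities and a specific subsampling correlation. Sharp cutoffs are known for Gaussian mixtures [15], with refinements depending on the sizes of each pair of clusters [16], and the difficulty of having many tiny clusters is studied in [17]. We know of no sharp threshold for low-rank block models with blocks of bounded size, or for joint clustering under arbitrary dependence.

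We prove three things.

* In fixed dimension, the threshold for perfect joint clustering is $8\max\{\log n,c_m\log K\}$ under arbitrary dependence and $8\log n$ under independence (Theorems 4.1 and 5.1). Blocks may be single vertices. The threshold never exceeds $16\log n$, whereas the hypotheses of [1] force a squared separation of order at least $n^{1/3}\log^2n$.
* The seeds need only have leverage $o(\log n)$, and this order is optimal (Proposition 5.2).
* In any dimension, a simpler procedure clusters perfectly under hypotheses strictly weaker than those of [1] (Theorem 4.2 and Remark 4.8).

Our procedure differs from the Procrustes and $k$-means procedure of [1]. It borrows sample splitting [20], out-of-sample embedding [19], inverse-variance weighting [18], and truncation of spectral estimates (compare [7]). The lower bound follows the scheme of [3]. The main additions are an embedding in coordinates supplied by the seeds, and a geometric lemma that produces the constants $c_m$.

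**Note.** For an $n\times n$ matrix $A$, $A_i$ is its $i$th column and $A_S$ is the submatrix of columns in $S$. For an $n\times d$ matrix $X$, $X_i$ is its $i$th row written as a column, and $X_R$ is $X$ with the rows outside $R$ set to zero. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_d$ for the $d$th singular value, and $^+$ for the pseudoinverse. Scalar functions act on vectors entrywise. The letter $C$ denotes absolute constants, and "w.h.p." means with probability $1-o(1)$.

## 2 Background

Let $X\in\mathbb R^{n\times d}$ have rank $d$, and let all entries of $P=XX^T$ lie in $[0,p]$, where $p\le1$. The *blocks* are the classes of vertices with equal rows of $X$. Block $k$ has $n_k$ vertices, and $K\le n$ is a known upper bound on the number of blocks. Each of the symmetric hollow matrices $A$ and $B$ has independent Bernoulli$(P_{ij})$ entries above the diagonal. Their joint law is arbitrary.

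We observe $B$ after an unknown relabeling that fixes a set $S$ of $s$ seeds. Our procedures do not use the labels of the other vertices, so in analyzing them we take the relabeling to be the identity. A clustering of the $2n$ vertices is *perfect* if each cluster consists of the two copies of one block.

The relevant parameters are
$$
\lambda=\sigma_d(X)^2,\qquad h=\max_i X_i^T(X_S^TX_S)^{-1}X_i,\qquad \ell=\sqrt{sh},
$$
$$
\Delta_{ij}=\big\|2\arcsin\sqrt{P_i}-2\arcsin\sqrt{P_j}\big\|.
$$
Thus $\Delta_{ij}$ is the Fisher distance between two connection profiles. We call $h$ the *leverage* of the seeds. Summing its defining expression over $i\in S$ shows that $\ell^2\ge d$. Also $\lambda\le np$. We assume throughout that $s\le\sqrt n$; Remark 3.1.1 deals with larger seed sets.

For comparison, we state the theorem of [1]. Take $p=1$, let $n\delta_d$ be the smallest gap among the top $d+1$ eigenvalues of $P$, and put $\beta=260d\log n/(\delta_d\sqrt n)$. Suppose that

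* (a) $K=O(n^{1/3-\epsilon_1})$ and $\min_k n_k=\Omega(n^{2/3+\epsilon_2})$;
* (b) distinct rows of $X$ are more than $6n^{1/6}\beta$ apart;
* (c) $\sigma_d(X_S)\ge\alpha\sqrt s$, where $\alpha>4\beta$ and $1/\alpha=o(n^{\epsilon_2/2}/\log n)$.

Then the optimal $k$-means clustering of the aligned embeddings is almost surely perfect for all large $n$.

We use five known facts.

**(F1)** (Bernstein.) A sum of independent centered variables, each bounded by $b$ and with total variance at most $\sigma^2$, exceeds $\sigma\sqrt{2t}+bt$ with probability at most $e^{-t}$.

**(F2)** [24, Lemma 8.1] If such a sum has variance exactly $\sigma^2$, and $t/\sigma\to\infty$ and $tb/\sigma^2\to0$, then it exceeds $t$ with probability at least $\exp(-(1+o(1))t^2/(2\sigma^2))$.

**(F3)** [21] Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$. If its mean is $\succeq\mu I$, then it is $\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8b)}$.

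**(F4)** [22, Theorem 5.2] If a graph on $n$ vertices has independent edges of probability at most $p$, and $np\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-n^{-5}$.

**(F5)** [23, Lemma 5.4] For $Y,Z\in\mathbb R^{n\times d}$ there is an orthogonal $O$ with $\|Y-ZO\|_F\le 2\|YY^T-ZZ^T\|_F/\sigma_d(Z)$.

## 3 Seeded joint clustering

### 3.1 Jointly embedding the graphs

Every column of $P$ is a linear combination of the seed columns, with the same coefficients in both graphs. We estimate these coefficients directly.

For a parameter $\kappa\in(0,1]$, define on $\mathbb R$
$$
v(t)=\min\{p,\max\{\kappa p,\,t(1-t)\}\},\qquad w=p/v,\qquad \phi(t)=\int_0^t v(u)^{-1/2}\,du .
$$
Algorithm 1 has two versions. The *unweighted* version uses $J=2$. The *weighted* version uses a small constant $\eta$, the value $J=\lceil\eta^{-2}\rceil$, and an $\eta\sqrt p$-net $\mathcal N$ of the ball of radius $\sqrt p$ in $\mathbb R^d$, with $|\mathcal N|\le(3/\eta)^d$.

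**Algorithm 1 (embedding).**

* **Step 1.** Put each nonseed independently and uniformly into one of $J$ folds. Put the seeds into fold 1. Let $R_t$ be the set of nonseeds outside fold $t$.
* **Step 2.** Embed the subgraph of $A$ induced on $R_t$ by its top $d$ eigenvectors, scaled by the square roots of the positive parts of their eigenvalues. Project each row onto the ball of radius $\sqrt p$ and add zero rows outside $R_t$. Call the result $\bar X^{(t)}$.
* **Step 3.** For $i$ in fold $t$, write $\bar X=\bar X^{(t)}$. In the unweighted version set $W=I$. In the weighted version set $W=\operatorname{diag}w(\bar X\xi)$, where $\xi\in\mathcal N$ is nearest to $\bar X^+A_i$. Compute
$$\hat a_i=(\bar X^TWA_S)^+\bar X^TWA_i .$$
* **Step 4.** Repeat Steps 1–3 on $B$ to obtain $\hat a_i'$.
* **Step 5.** Let $\Pi$ be the orthogonal projection onto the column space of the matrix $\bar X^{(1)}$ of the first graph. Output $\hat q_i=\Pi A_S\hat a_i$ and $\hat q_i'=\Pi A_S\hat a_i'$.

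**Remark 3.1.1.** If $s>\sqrt n$, first keep each seed independently with probability $\sqrt n/(2s)$. Suppose $\ell^2\le\sqrt n/(64\log n)$. Apply (F3) to the outer products of the retained vectors $(X_S^TX_S/s)^{-1/2}X_j$, which have length at most $\ell$. With probability $1-O(n^{-3})$, the retained set $S'$ has $|S'|\le\sqrt n$ and $X_{S'}^TX_{S'}\succeq\frac{\sqrt n}{4s}X_S^TX_S$. Its parameters then satisfy $\ell'\le2\ell$ and $h'\le4\ell^2/\sqrt n$.

### 3.2 Clustering and pairing the clusters

Put $c_1=2$ and $c_m=1+1/(2m)$ for $m\ge2$. A finite family of points $(\vartheta_i)$ partitions its index set into *classes* of equal points. Call the family *$b$-admissible* if any two classes, of sizes $a$ and $a'$, are at distance at least $b\sqrt{c_{\min(a,a')}}$.

Given $\epsilon>0$, choose $0<\gamma\le1/100$ with $(1+6\gamma)^2\le1+\epsilon/8$, and set
$$
M=\lceil48/\gamma^2\rceil,\qquad r^2=\max\Big\{\frac12,\frac{\log K}{\log n}\Big\},\qquad b=2r(1+3\gamma).
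$$
The input to Algorithm 2 is $Y_i=\phi(\hat q_i)/\sqrt{2\log n}$ and $Y_i'=\phi(\hat q'_i)/\sqrt{2\log n}$.

**Algorithm 2 (clustering).** Steps 1 and 2 are run on each graph separately.

* **Step 1.** While some remaining point has at least $M$ remaining points within distance $2\gamma$, choose a point with the most. Remove, as one cluster, all remaining points within $1+4\gamma$ of it.
* **Step 2.** Join remaining points at distance at most $3/2$. For each connected component $T$, find a $b$-admissible family with $\sum_{i\in T}\|Y_i-\vartheta_i\|^2\le r^2(1+2\gamma)^2$. Take its classes as clusters.
* **Step 3.** Represent each cluster of size less than $M$ by its centroid. Represent every other cluster by a member having more than half of the cluster within $2\gamma$. Pair clusters of equal size across the graphs so as to minimize the sum of the unsquared distances between representatives.

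For independent graphs we use a *pooled* version. It runs Steps 1 and 2 once, on all $2n$ points, with $r=1$. In this version a family is $b$-admissible if its classes are at least $b$ apart and each class has equally many points from the two graphs.

### 3.3 Computational cost

We show below that the components in Step 2 have bounded size w.h.p., and that a search over a grid of bounded size then finds $\vartheta$. The algorithm stops if the size bound is exceeded or a step cannot be completed. The remaining work consists of $2J$ eigendecompositions, linear algebra, distance computations and linear assignment. The running time is therefore polynomial in $n$ for fixed $d,\kappa,\epsilon$.

## 4 Perfect clustering and the stochastic block model

**Theorem 4.1.** *Fix $d$, $\kappa$ and $\epsilon>0$, and suppose that:*

* *i. $P_{ij}(1-P_{ij})\ge\kappa p$ for all $i,j$, and $\lambda/(\ell^2\sqrt{np}+\log n)\to\infty$;*
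* *ii. whenever $i$ and $j$ lie in distinct blocks $k$ and $k'$,*
$$\Delta_{ij}^2\ge(8+\epsilon)\max\{\log n,\ c_{\min(n_k,n_{k'})}\log K\};$$
* *iii. $h=o(\log n)$.*

*Then for a sufficiently small $\eta=\eta(d,\kappa,\epsilon)$ and any joint law of $A$ and $B$, weighted Algorithm 1 followed by Algorithm 2 is perfect w.h.p.*

*If $A$ and $B$ are independent, the pooled version is perfect w.h.p. with ii weakened to $\Delta_{ij}^2\ge(8+\epsilon)\log n$.*

The next theorem gives up the sharp constant. In return it allows any dimension and needs no lower bound on the edge variances.

**Theorem 4.2.** *Let $L=d+\log n$. There is an absolute constant $C_0$ with the following property. Suppose that*
$$\lambda\ge C_0\ell\sqrt{npL},\qquad \|P_i-P_j\|\ge C_0\ell\sqrt{pL}\quad\text{whenever }X_i\ne X_j.$$
*Apply single linkage to the output of unweighted Algorithm 1, stopping at the true number of blocks. For large $n$ and any joint law of $A$ and $B$, the result is perfect with probability at least $1-n^{-2}$.*

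We first control the spectral estimate and the seed coefficients, which proves Theorem 4.2. We then bound the error of each embedded vertex by a score with nearly Gaussian tails. Finally we show that nearby small blocks never carry enough noise between them to support a second admissible partition.

Put
$$\Sigma=X^TX,\qquad U=X\Sigma^{-1/2},\qquad x_i=\Sigma^{1/2}X_i,\qquad E=A-\mathbb EA.$$
Then $U^TU=I$, $P_i=Ux_i$ and $\|U_j\|^2\le p/\lambda$. We condition on the folds and write $R=R_t$ and $\bar X=\bar X^{(t)}$.

**Lemma 4.3.** *Suppose $np\ge\log n$ and $U_R^TU_R\succeq I/5$. With probability at least $1-n^{-5}$ there is an orthogonal $O$, depending only on the subgraph on $R$, such that*
$$\|\bar X-X_RO\|_F\le\zeta\sqrt\lambda,\qquad \zeta:=C\sqrt{dnp}/\lambda .$$
*The matrix $V=\bar XO^T\Sigma^{-1/2}$ then satisfies $\|V-U_R\|_F\le\zeta$ and $\|V_j\|^2\le p/\lambda$.*

*Proof.* By (F4), the adjacency matrix of the subgraph is within $C\sqrt{np}$ of $X_RX_R^T$; the diagonal contributes at most $p$. By Weyl's inequality, the discarded eigenvalues have modulus at most $C\sqrt{np}$. Let $\hat X$ be the embedding before its rows are projected. The matrix $\hat X\hat X^T-X_RX_R^T$ has rank at most $2d$, so its Frobenius norm is at most $C\sqrt{dnp}$. Apply (F5) with $\sigma_d(X_R)^2\ge\lambda/5$. Projecting the rows does not increase the error, since the rows of $X_RO$ lie in the ball. The claims about $V$ follow from $\|\Sigma^{-1/2}\|=\lambda^{-1/2}$. ∎

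Let $G\in\mathbb R^{n\times d}$ depend only on the subgraph on $R$, and let $i\notin R$. Then $E_i$ is independent of $G$. By (F1) and a $1/2$-net of the unit sphere with at most $5^d$ points,
$$
\|G^TE_i\|\le C\Big(\|G\|\sqrt{pL}+L\max_j\|G_j\|\Big)\tag{4.1}
$$
with probability at least $1-n^{-5}$.

Let $x_S$ be the $d\times s$ matrix with columns $x_j$, $j\in S$, and let $a_i=x_S^+x_i$. Then $x_Sa_i=x_i$ and $\|a_i\|^2\le h$. Since $\sum_ix_ix_i^T=\Sigma^2\succeq\lambda^2I$,
$$
\lambda^2\|x_S^+\|^2\le\sum_i\|a_i\|^2\le nh.\tag{4.2}
$$

**Lemma 4.4.** *Let $i$ be in fold $t$, let $W$ be its weight matrix, and put $G=WV$. Suppose $G^TU$ is invertible, and set $z_j=(G^TU)^{-1}G^TE_j$ for $j\in S\cup\{i\}$. Suppose that $\|z_S\|\le\nu\sqrt s$, that $\|\Pi E_S\|\le\nu\sqrt s$, and that $\tau:=\nu\ell\sqrt n/\lambda\le1/2$. Then*
$$
\|\hat q_i-\Pi P_i-\Pi Uz_i\|\le\|z_Sa_i\|+\|\Pi E_Sa_i\|+6\tau(\|z_i\|+\nu\ell).
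$$
*The same holds for $\hat q_i'$, with $G$ and $z$ computed from $B$, and $\Pi E_S$ still computed from $A$.*

*Proof.* Since $G$ vanishes outside $R$, we have $(G^TU)^{-1}G^TA_j=x_j+z_j$ for $j\in S\cup\{i\}$. Put $\hat x_S=x_S+z_S$. By (4.2), $\nu\sqrt s\,\|x_S^+\|\le\tau$, so $\hat x_S$ has rank $d$ and $\|\hat x_S^+\|\le2\|x_S^+\|$. Hence $\hat a_i$ is the minimum-norm solution of $\hat x_Sa=x_i+z_i$, and
$$
\hat a_i-a_i=\hat x_S^+(z_i-z_Sa_i)-(I-\hat x_S^+\hat x_S)a_i .
$$
We can write $a_i=(\hat x_S-z_S)^T(x_S^+)^Ta_i$, and the projection $I-\hat x_S^+\hat x_S$ annihilates $\hat x_S^T$. So the last term has norm at most $\tau\|a_i\|$. It follows that
$$\nu\sqrt s\,\|\hat a_i-a_i\|\le2\tau\|z_i\|+3\tau\nu\ell .$$
Finally, $\Pi A_S=\Pi Ux_S+\Pi E_S$ and $x_S\hat a_i=x_i+z_i-z_S\hat a_i$. Therefore
$$\hat q_i-\Pi P_i-\Pi Uz_i=(\Pi E_S-\Pi Uz_S)\hat a_i,$$
which gives the bound. The argument is deterministic and applies equally to $\hat a_i'$. ∎

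*Proof of Theorem 4.2.* Since $\lambda\le np$, the first hypothesis gives $\lambda\ge C_0^2L$. For large $C_0$ it also gives $\zeta\le1/10$ and $\|U_S\|_F^2\le p\sqrt n/\lambda\le1/10$.

By (F3), $U_R^TU_R\succeq I/5$ for each fold, except with probability $n^{-5}$. Lemma 4.3 then gives
$$\sigma_d(V^TU)\ge1/10,\qquad \sigma_d(V)\ge1/3,\qquad \|V\|\le11/10.$$
By (4.1), all the vectors $z_j$, and the vectors $\Pi E_j$ for $j\in S$, have norm at most $\nu=C\sqrt{pL}$. The total failure probability over both graphs is $O(n^{-4})$.

For large $C_0$ we have $\tau\le1/2$, so Lemma 4.4 places $\hat q_i$ and $\hat q_i'$ within $9\nu\ell$ of $\Pi P_i$. For different blocks, using the matrix $V$ of fold 1,
$$\|\Pi(P_i-P_j)\|\ge\frac{\|V^TU(x_i-x_j)\|}{\|V\|}\ge\frac{\|P_i-P_j\|}{11}>36\nu\ell .$$
So every distance within a block is smaller than every distance between blocks. ∎

From now on we assume i and iii of Theorem 4.1, and constants in $O(\eta)$ depend only on $d$ and $\kappa$. The entries of $P$ lie in an interval on which $v(t)=t(1-t)$. Hence $\Delta_{ij}=\|\phi(P_i)-\phi(P_j)\|$, and
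$$
\|x_i-x_j\|/\sqrt p\le\Delta_{ij}\le\|x_i-x_j\|/\sqrt{\kappa p}.\tag{4.3}
$$
Define
$$
W^{(i)}=\operatorname{diag}w(P_i),\quad F_i=U^TW^{(i)}U,\quad g_i=(pF_i)^{-1/2}U^TW^{(i)}E_i,\quad \theta_i=\frac{\phi(\Pi P_i)}{\sqrt{2\log n}} .
$$
Define $g_i'$ in the same way from $B$. We have $I\preceq F_i\preceq I/\kappa$, and $\theta_i$ depends on $i$ only through its block.

**Lemma 4.5.** *For each sufficiently small fixed $\eta$, w.h.p., for all $i,j$,*
$$
\|Y_i-\theta_i\|\le\frac{\|g_i\|}{\sqrt{2\log n}}+O(\eta),\qquad
\|Y'_i-\theta_i\|\le\frac{\|g'_i\|}{\sqrt{2\log n}}+O(\eta),
$$
$$
\|\theta_i-\theta_j\|\ge(1-O(\eta))\frac{\Delta_{ij}}{\sqrt{2\log n}} .
$$

*Proof.* The sum of $\|U_j\|^2$ over the nonseeds of a fold has mean at most $d\eta^2$ and variance at most $dp/\lambda=o(1)$. Also $\|U_S\|_F=o(1)$ and $\zeta=o(1)$. So w.h.p., for every fold, $\|U-U_R\|_F$ and $\|U-V\|_F$ are $O(\eta)$.

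For $q\in\mathbb R^n$ put
$$N(q)=\Big(\sum_j\|U_j\|^2\min\{1,q_j^2/p^2\}\Big)^{1/2}.$$
This function is subadditive and nondecreasing in each $|q_j|$. It is at most $\|q\|/\sqrt{p\lambda}$ and at most $\sqrt d\max_j|q_j|/p$. If $q$ vanishes on $R$, it is at most $\|U-U_R\|_F$. Both $f=w$ and $f=\sqrt w$ satisfy $|f(t)-f(t')|\le\kappa^{-2}\min\{1,|t-t'|/p\}$, so
$$
\|(\operatorname{diag}f(q)-\operatorname{diag}f(q'))U\|_F\le\kappa^{-2}N(q-q').\tag{4.4}
$$

*The weights.* We have $\bar X^+=O^T\Sigma^{-1/2}(V^TV)^{-1}V^T$. By Lemma 4.3 and (4.1), the vector
$$
\bar X^+A_i-O^TX_i=\bar X^+(X_RO-\bar X)O^TX_i+\bar X^+E_i
$$
has norm $O(\zeta\sqrt p+\sqrt{p\log n/\lambda})=o(\sqrt p)$. The net point chosen for $i$ therefore satisfies $\|O\xi-X_i\|\le2\eta\sqrt p$. Apply the three bounds on $N$, in order, to the three terms of
$$
\bar X\xi-P_i=(\bar X-X_RO)\xi+X_R(O\xi-X_i)-(X-X_R)X_i .
$$
This gives $N(\bar X\xi-P_i)=O(\eta)$. By (4.4), the matrix $G=WV$ used for $i$ satisfies $\|G-W^{(i)}U\|_F=O(\eta)$. In particular $G^TU=F_i+O(\eta)$.

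Apply (4.1) to $W^{(i)}U$ and to $\operatorname{diag}(w(\bar X\xi))V-W^{(i)}U$, for every $i$ and every $\xi\in\mathcal N$. The union over $\xi$ accounts for the dependence of the chosen net point on $A_i$. Since $\lambda/\log n\to\infty$, we obtain $\|g_i\|=O(\sqrt{\log n})$ and
$$
z_i=\sqrt p\,F_i^{-1/2}g_i+O(\eta\sqrt{p\log n}).\tag{4.5}
$$

*The seeds.* There are at most $J|\mathcal N|$ possible matrices $G$ in each graph. Each has $G^TU=U^TWU+O(\eta)$, so $\|(G^TU)^{-1}\|\le2$. The entries of $E$ between $R$ and $S$ are independent of one another and of the subgraph on $R$. Conditionally on that subgraph, for any fixed matrix $\Xi$,
$$\mathbb E\|G^TE_S\Xi\|_F^2\le p\|G\|_F^2\|\Xi\|_F^2.$$
The same holds with $\Pi$ in place of $G$.

Choose $\omega\to\infty$ so slowly that $\omega^2h=o(\log n)$ and $\omega^2\ell^2\sqrt{np}=o(\lambda)$, and put $\nu=\omega\sqrt p$. Use Markov's inequality with $\Xi=I_s$ and with $\Xi=x_S^+x_S$, which is a rank-$d$ projection fixing every $a_i$. W.h.p. the hypotheses of Lemma 4.4 hold for all $i$, and $\|z_Sa_i\|$ and $\|\Pi E_Sa_i\|$ are at most $\nu\sqrt h$. Moreover $\tau=o(1)$ and $\tau\nu\ell=o(\sqrt p)$. The bound in Lemma 4.4 is thus $o(\sqrt{p\log n})$.

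For the rest of the proof, $R,\bar X,V,O$ refer to fold 1 of $A$. Since $\Pi V=V$, we have $\|\Pi U-U\|=O(\eta)$. With (4.5), this gives
$$
\hat q_i-\Pi P_i=\sqrt p\,UF_i^{-1/2}g_i+O(\eta\sqrt{p\log n}).\tag{4.6}
$$
The same holds for $\hat q_i'$ and $g'_i$. Only union bounds have been taken across the two graphs.

*The metric.* We have $\phi(q)-\phi(q')=p^{-1/2}D(q,q')(q-q')$, where
$$D(q,q')=\int_0^1\operatorname{diag}\sqrt{w(uq+(1-u)q')}\,du,\qquad I\preceq D\preceq\kappa^{-1/2}I.$$
Now $\Pi P_i=\Pi X_RX_i$, and Lemma 4.3 gives $\|(I-\Pi)X_RX_i\|\le\zeta\sqrt{\lambda p}$. Hence $N(\Pi P_i-P_i)=O(\eta)$. By (4.6), $N(\hat q_i-\Pi P_i)=o(1)$. Then (4.4) gives
$$
D(\hat q_i,\Pi P_i)U=(W^{(i)})^{1/2}U+O(\eta),\qquad D(\Pi P_i,\Pi P_j)\Pi U=D(P_i,P_j)U+O(\eta).
$$
The matrix $(W^{(i)})^{1/2}UF_i^{-1/2}$ has orthonormal columns. So the first relation and (4.6) prove the bound on $Y_i$, and the bound on $Y_i'$ follows in the same way. The second relation, applied to $x_i-x_j$ and combined with (4.3), proves the last claim. ∎

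**Lemma 4.6.** *Uniformly over vertex sets $T$ of bounded size in one graph, and over $t\in[\frac12\log n,3\log n]$,*
$$\mathbb P\Big(\sum_{i\in T}\|g_i\|^2\ge2t\Big)\le e^{-(1-o(1))t}.$$
*If the graphs are independent, $T$ may contain vertices of both.*

*Proof.* Since $w^2v=pw$, each $g_i$ has covariance $\preceq I$. Fix vectors $u_i$ with $\sum_T\|u_i\|^2=1$. Then $\sum_Tu_i^Tg_i$ is a combination of centered edge indicators with coefficients $O(\lambda^{-1/2})$. Pairs inside $T$ contribute $o(1)$. The other terms are independent and have total variance at most 1. As $t/\sqrt\lambda=o(\sqrt t)$, (F1) gives the claimed exponent in this direction. Take a union bound over a $\delta$-net of the unit sphere, whose size is bounded for fixed $\delta$, and then let $\delta\to0$. ∎

The next lemma is the source of the constants $c_m$.

**Lemma 4.7.** *If two $b$-admissible families $(\vartheta_i)_{i\in T}$ and $(\vartheta'_i)_{i\in T}$ have different partitions, then $\sum_T\|\vartheta_i-\vartheta_i'\|^2\ge b^2$. This also holds for the pooled notion of admissibility.*

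*Proof.* Scale so that $b=1$, and put $u_i=\vartheta_i-\vartheta_i'$. Call a pair *discordant* if it lies within a class of exactly one of the partitions. A discordant pair has $\|u_i-u_j\|\ge1$, and hence $\|u_i\|^2+\|u_j\|^2\ge1/2$.

Two disjoint discordant pairs therefore suffice. So does a discordant triangle, on which $\sum\|u_i\|^2\ge\frac13\sum_{i<j}\|u_i-u_j\|^2\ge1$.

Otherwise all discordant pairs contain one index $o$, and the partitions agree on $T\setminus\{o\}$. Let $Q\cup\{o\}$ and $Q'\cup\{o\}$ be the classes of $o$ in $\vartheta$ and $\vartheta'$, with $o\notin Q\cup Q'$. The sets $Q,Q'$ are disjoint and not both empty. When nonempty, $Q$ is a class of $\vartheta'$ and $Q'$ is a class of $\vartheta$. In the pooled case this is impossible, since a set and its union with $\{o\}$ cannot both be balanced between the graphs.

If $Q'$ is empty, then $o$ is a singleton of $\vartheta'$. For $j\in Q$ we get $\|u_j-u_o\|^2\ge c_1=2$, which suffices. The case of empty $Q$ is symmetric.

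Suppose both are nonempty. On $Q$, $u$ takes a single value $u_Q$. With $a=|Q|$, admissibility and Cauchy–Schwarz give
$$
1+\frac1{2a}\le c_a\le\|u_Q-u_o\|^2\le\Big(2+\frac1a\Big)\Big(a\|u_Q\|^2+\frac12\|u_o\|^2\Big).
$$
Thus $\sum_Q\|u_i\|^2+\frac12\|u_o\|^2\ge\frac12$. Adding the same inequality for $Q'$ finishes the proof. ∎

*Proof of Theorem 4.1.* Write $Z_i=Y_i-\theta_i$, and let $\theta_k$ denote the center of block $k$.

Call two blocks *neighbors* if their distance $\Delta$ is at most $6\sqrt{2\log n}$. By ii, (4.3) and a volume comparison in $\mathbb R^d$, a block has at most $k_0=\lceil(1+6/\sqrt\kappa)^d\rceil$ neighbors. Put $H=32k_0+2$. A *patch* is a union of at most $H$ blocks, each of size less than $2M$, that is connected under the neighbor relation. Patches are deterministic and have bounded size. There are $O(K)=O(n^{r^2})$ of them.

We choose $\eta$ after $\gamma,M,H$. For small enough $\eta$, the following hold w.h.p. in both graphs.

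* **(P1)** Distinct blocks satisfy $\|\theta_k-\theta_{k'}\|\ge2(1+5\gamma)\max\{1,r\sqrt{c_{\min(n_k,n_{k'})}}\}$. If they are not neighbors, this distance is at least 5.
* **(P2)** Every point has $\|Z_i\|\le1+\gamma$.
* **(P3)** In every block of size at least $M$, more than half of the points are *good*, meaning that $\|Z_i\|\le\gamma$.
* **(P4)** Every patch $T$ has $\sum_T\|Z_i\|^2\le r^2(1+\gamma)^2$.

Property (P1) follows from ii and Lemma 4.5; when $r^2=1/2$, use $c_m\le2$. Properties (P2) and (P4) follow from Lemmas 4.5 and 4.6 by union bounds, with $t=(1+\gamma/2)^2\log n$ and $t=(1+\gamma/2)^2r^2\log n$ respectively.

For (P3), suppose that at least half of a given block has $\|g_i\|>\frac\gamma2\sqrt{2\log n}$. A uniformly random $M$-subset $T$ of the block then contains at least $M/4$ such points with probability at least $1/3$. In that case $\sum_T\|g_i\|^2\ge6\log n$. By Lemma 4.6, the supposed event has probability at most $3n^{-3+o(1)}$. A union bound over blocks and Lemma 4.5 give (P3).

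The rest of the argument is deterministic.

*Step 1 removes whole blocks.* Assume this is true of the earlier rounds. By (P1) and (P2), points of different blocks are at least $8\gamma$ apart. So the ball of radius $2\gamma$ around the chosen point $Y_i$ meets only its own block, which must have at least $M$ points.

By (P3), each good point of that block has more than half of the block within $2\gamma$. By maximality, so does $Y_i$. Its ball therefore contains a good point, and $\|Z_i\|\le3\gamma$. Its whole block lies within $1+4\gamma$ of it, while all other points are at distance at least $1+6\gamma$. This proves the claim. By (P3) again, every block left at the end has size less than $2M$.

*The components in Step 2 are patches.* By (P4), two points of a remaining block are within $\sqrt2(1+\gamma)<3/2$. So components are unions of blocks. By (P1) and (P2), an edge between different blocks joins neighbors and has an endpoint with $\|Z_i\|\ge1/4$.

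Suppose a component contains at least $H$ blocks, and take a tree of such edges on $H$ of them. Each block meets at most $k_0$ tree edges. So more than 32 of these blocks contain a point with $\|Z_i\|\ge1/4$. Their patch has $\sum\|Z_i\|^2>2$, contradicting (P4). Hence each component is a patch and has fewer than $2MH$ points.

*Step 2 finds the blocks.* On a component $T$, the true family $(\theta_i)$ is $2r(1+5\gamma)$-admissible. It lies within $r(1+\gamma)$ of $(Y_i)$ in root sum of squares. Any family accepted in Step 2 is therefore within $r(2+3\gamma)<b$ of the true one. By Lemma 4.7, it has the true partition.

To find an acceptable family, fix an affine subspace of dimension $2|T|$ containing the $Y_i$. An isometry fixing the $Y_i$ moves the $\theta_i$ into this subspace. Moving each distinct center by at most $r\gamma/\sqrt{|T|}$ leaves the family acceptable. So a search over a grid of bounded size succeeds.

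*Step 3 pairs the blocks correctly.* Let $e_k$ and $e_k'$ be the distances from $\theta_k$ to its representatives in the two graphs. We claim that distinct blocks $k,k'$ of the same size $a$ satisfy
$$
e_k+e_{k'}<\tfrac12\|\theta_k-\theta_{k'}\|,\tag{4.7}
$$
and likewise for $e'$. If $a\ge M$, the left side is at most $6\gamma$ by (P3). If $a<M$ and the blocks are not neighbors, it is at most $2(1+\gamma)<5/2$. If $a<M$ and they are neighbors, (P4) gives $a(e_k^2+e_{k'}^2)\le r^2(1+\gamma)^2$, so
$$e_k+e_{k'}\le r(1+\gamma)\sqrt{2/a}\le r(1+\gamma)\sqrt{c_a}.$$
In each case (P1) yields (4.7).

A size-preserving pairing $\pi\neq\mathrm{id}$ costs more than the true pairing by at least
$$
\sum_{k:\,\pi(k)\ne k}\Big(\|\theta_k-\theta_{\pi(k)}\|-e_k-e_{\pi(k)}-e_k'-e'_{\pi(k)}\Big)>0 .
$$
This proves the first assertion.

For independent graphs, treat the two copies of each block as one block. Lemma 4.6 now applies to the pooled points, so (P2)–(P4) hold with $r=1$. Property (P1) holds with $2(1+5\gamma)$ as its first lower bound. The analysis of Steps 1 and 2 is unchanged, using the pooled case of Lemma 4.7. ∎

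**Remark 4.8.** Theorem 4.2 covers every model in [1, Theorem 4.1]. Assume (a)–(c) of Section 2, with $p=1$. Then $\delta_d\le\lambda/n$, $\epsilon_2\le1/3$ and
$$\ell\le1/\alpha=o(n^{1/6}/\log n),$$
so Remark 3.1.1 applies if $s>\sqrt n$. The condition $\alpha>4\beta$ gives $\lambda>1040\,\ell d\sqrt n\log n$. Condition (b) and $\lambda\le n$ give
$$\|P_i-P_j\|\ge\sqrt\lambda\,\|X_i-X_j\|\ge1560\,n^{1/6}d\log n .$$
Both hypotheses of Theorem 4.2 hold for large $n$, even with $\ell$ doubled. By Borel–Cantelli, the clustering is almost surely perfect for all large $n$. Theorem 4.2 itself assumes nothing about the number or sizes of the blocks, or about gaps between nonzero eigenvalues.

**Remark 4.9.** If $\lambda\asymp np\gg\log n$, the conditions of Theorem 4.1 on $\lambda$ and $h$ are met by any $d$ seeds with $\sigma_d(X_S)\asymp\sqrt p$. In dense graphs with $d\ge3$ there is room for $n$ blocks satisfying ii. All blocks may then be singletons, in which case the perfect clustering is the exact alignment of the graphs.

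## 5 Lower bounds

**Theorem 5.1.** *Fix $d,m\ge1$ and $\epsilon\in(0,1)$. Let $p\le1/2$, $np/\log n\to\infty$ and $d+2\le K\le\min\{n,(np)^{d/2}\}$. There is a finite family of models with these properties:*

* *Each satisfies i and iii of Theorem 4.1, with $\kappa=1/32$ and $s=d$.*
* *All have the same list of at most $K$ block sizes, each at least $m$.*
* *Distinct blocks satisfy $\Delta_{ij}^2\ge(8-\epsilon)\max\{\log n,c_m\log K\}$.*
* *When $B=A$, every procedure is perfect with probability $o(1)$, on average over the family.*

*For independent graphs the same holds with separation $(8-\epsilon)\log n$, on average over a family of models and relabelings.*

The upper limit on $K$ loses nothing. By (4.3) and a volume comparison, a model with this separation has at most $(np)^{d/2}$ blocks for large $n$.

*Proof.* Put $\Lambda=\max\{\log n,c_m\log K\}$, $\Delta_0^2=(8-\epsilon/2)\Lambda$ and $\delta=\sqrt{\log n/(np)}=o(1)$.

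*The models.* All latent positions lie in $\sqrt p\,\Omega$, where $\Omega=[\frac1{4\sqrt d},\frac1{\sqrt d}]^d$. Hence $p/16\le P_{ij}\le p$. All but $O(n/\log n)$ vertices form the *bulk*. It consists of $d$ nearly equal blocks at positions $\sqrt p\,y_1,\dots,\sqrt p\,y_d$, for fixed linearly independent $y_k\in\Omega$, with one seed in each. Thus $\lambda\asymp np$ and $h=O(1)$, so i and iii hold.

The other vertices form $N$ *gadgets*, with $N$ even. Each gadget has a site $z$ in a fixed closed cube that lies in the interior of $\Omega$ and avoids the $y_k$. A vertex with *offset* $t$ at site $z$ has position $\sqrt p(1+t\delta_z)z$, where $\delta_z\asymp\delta$ is defined by
$$
\delta_z^2\sum_{j\in\text{bulk}}\frac{\sqrt p\,z^TX_j}{1-\sqrt p\,z^TX_j}=\Delta_0^2 .
$$
Bounded offsets that differ by 1 are at Fisher distance $(1+o(1))\Delta_0$. Each gadget has two states. With $u=1/(2m+1)$, the three types of gadget are as follows.

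| Type | Offsets in state $+$ | Offsets in state $-$ | Sum of squared changes |
|---|---|---|---|
| I | $0$ | $1$ | $1$ |
| II ($m=1$) | $0;\ 0$ | $-\frac12;\ \frac12$ | $1/c_1$ |
| III ($m\ge2$) | $0$ ($m$ times); $0$; $1$ ($m$ times) | $-u$ ($m$ times); $1-u$; $1-u$ ($m$ times) | $2mu^2+(1-u)^2=1/c_m$ |

If $\Lambda=\log n$, use $N\sim n/\log n$ gadgets of type I, all at one site.

Otherwise $K>\sqrt n$, and we use $N\sim K/(\log n)^d$ gadgets of type II or III. Since $N=o(\delta^{-d})$, their sites can be chosen at mutual distances much larger than $\delta$. By (4.3), blocks at different sites then have $\Delta^2/\log n\to\infty$. In both cases the same is true of any pair involving a bulk block.

Let the state vector $\sigma$ be uniform among those with $N/2$ gadgets in each state. The first three properties hold. A perfect clustering determines $\sigma$ up to a global sign. Maximum likelihood is optimal under a uniform prior, so it suffices to show that w.h.p. the true $\sigma$ does not maximize the likelihood of $A$.

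*The likelihood.* Fix $\sigma$. Switching gadget $g$ changes the log-likelihood by $L_g+L_g^*$, where $L_g$ comes from pairs with an endpoint in the bulk and $L_g^*$ from the other pairs. The variables $L_g$ are independent of one another and of the collection of all $L_g^*$.

An affected pair has its probability changed from some $q\le1/2$ to $q'=q(1+O(\delta))$. Put $\chi=(q'-q)^2/(q(1-q))$. By Taylor expansion, the contribution of the pair is bounded by $O(\delta)$, has mean $-(1+o(1))\chi/2$, and has variance $(1+o(1))\chi$.

Over the pairs in $L_g^*$, the values $\chi$ sum to $O(Np\delta^2)=O(1)$. So $\mathbb E|L_g^*|=O(1)$, and w.h.p. all but $N/4$ gadgets have $|L_g^*|\le\sqrt{\log n}$.

Over the pairs in $L_g$, the table shows that the values $\chi$ sum to $(8-\epsilon/2+o(1))\log N$. By (F2),
$$\mathbb P\big(L_g>2\sqrt{\log n}\big)\ge N^{-1+\epsilon/16-o(1)} .$$
By independence, w.h.p. there is a gadget in each state with $L_g+L_g^*>\sqrt{\log n}$. Switching both keeps $\sigma$ balanced. It changes the log-likelihood by the sum of their two increments, up to $O(\delta)$ from the boundedly many pairs between them. The likelihood thus increases, as required.

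For independent graphs, take $\Lambda=\log n$ and type I, and relabel the gadget vertices of $B$ uniformly at random. The observed $B$ is then independent of $(\sigma,A)$, and the same argument applies. ∎

**Proposition 5.2.** *For any constants $c,c'>0$, there are models satisfying i of Theorem 4.1, with $d=s=3$, $h\le c\log n$ and $\Delta_{ij}^2\ge c'\log n$ between blocks, for which the following holds. If the graphs are independent, every procedure fails with probability bounded away from zero under one of two relabelings.*

*Proof.* Take $p=1/2$, $K_0=\lfloor a\sqrt{n/\log n}\rfloor$ and $\alpha=a'/\sqrt{\log n}$. Place $\lfloor(n-3)/K_0\rfloor$ vertices at each of the ring points
$$\Big(\tfrac12,\ \tfrac14\cos\tfrac{2\pi k}{K_0},\ \tfrac14\sin\tfrac{2\pi k}{K_0}\Big),\qquad k=1,\dots,K_0.$$
Place the seeds at $(\frac12,0,0)$, $(\frac12,\alpha,0)$ and $(\frac12,0,\alpha)$, and any remaining vertices with the first seed. Then $\lambda\asymp n$ and $h=O(\alpha^{-2})$. The stated conditions hold if $a$ is small and $a'$ is large.

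Compare the identity with the relabeling that advances the ring by one block. Their perfect clusterings differ. The two laws of the data differ only on $O(n)$ pairs between the ring and the last two seeds, by $O(\alpha/K_0)$ on each pair. Their Kullback–Leibler divergence is therefore $\mathrm{KL}=O(n\alpha^2/K_0^2)=O(1)$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. ∎

## 6 Discussion

The dividing step of divide-and-conquer matching does not need large blocks. When $K\le n^{1/c_m}$, the threshold is $8\log n$, the cost of classifying each vertex when everything else is known. With more blocks, noise can displace several members of nearby small blocks at once, and the threshold rises to $8c_m\log K$. An independent second graph removes this extra cost, because moving a single vertex would leave a cluster unbalanced. The lower bound with $B=A$ is also a lower bound for clustering a single graph.

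The thresholds are minimax over the stated classes, and particular models may be easier. The sharp constants are proved for fixed dimension, comparable edge variances and degrees much larger than $\log n$. The grid search has a large constant, and we make no claim about its practical speed. We have not treated the subsequent matching within blocks. It remains open to find the sharp threshold in growing dimension, and for a prescribed edge correlation strictly between 0 and 1.
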